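# The Memorization Capacity of Sample-Based Exponential Family PCA via Shadows of Gaussian Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised exponential family PCA avoids choosing a data distribution by taking the training sample as its base measure. In this paper, we ask how much likelihood the resulting model can extract from pure noise. Consider $t$ Gaussian observations in $\mathbb R^n$, with $t$ proportional to $n$, a fixed code dimension $d\ge2$, and regularization $\beta\to0$. We prove that the optimal value is asymptotic to
$$\min\{t,dn\}\cdot\min\Big\{\log t,\ \tfrac{d-1}{4}\log\tfrac1\beta\Big\}.$$
Thus each free parameter of the latent subspace memorizes one observation. The reason is geometric: the largest $d$-dimensional shadow of a Gaussian polytope has asymptotically $\min\{t,dn\}$ vertices, and the whole sample can be projected into convex position up to $t=dn+\Theta(n/\log n)$. As consequences, we show that the convex relaxation of the model is not tight once $\lim t/n>d$, and we locate the threshold for rank-$d$ ellipsoid fitting within an additive constant.

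## 1 Introduction

Exponential family PCA [6] replaces the Gaussian likelihood of PCA by one suited to the data. Guo [14] added a label model and derived a convex relaxation, which is exact under an eigengap condition. She also proposed a *sample-based approximation*, in which the log normalization function is an average over the training points. The features then enter the model twice, as observations and as base measure. Their likelihood becomes a softmax with one class per observation, as in the later method of instance discrimination [24]. It is natural to ask how many observations a $d$-dimensional code can single out when the data have no structure at all.

Related questions have been studied for other models. Cover [7] found the capacity of a linear classifier. Sharp capacities are now known for linear associative memories [2, 12], where the queries are random and the rank grows with the dimension. Closest to our setting is the Gaussian null model of projection pursuit [4, 9, 15]. There, Montanari and Zhou [20] proved that the empirical law of a $d$-dimensional projection can converge to a law on a smooth hypersurface only if $\lim t/n\le d$. They also constructed attainable laws, by second moments [20] and by message passing [21]. These results concern weak convergence, which cannot certify that points are extreme in the projected cloud. Exact constraints do appear in ellipsoid fitting, whose threshold $t\sim n^2/4$ was recently established [8, 17, 19]. However, that problem has no rank constraint, and general rank reduction [3] only gives rank $O(\sqrt t)$. Finally, vertices of polytope shadows have been counted in the worst case in three dimensions [18] and for random projections [5]. A fixed projection of our data has only $O((\log t)^{(d-1)/2})$ vertices on average [22].

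In this paper, we determine the leading term of the optimal likelihood on noise, and we find the largest shadow up to the order of its second term. Our upper bounds strengthen the obstruction of [20] to a quantitative estimate that is uniform over convex shapes. Our lower bounds hide $dn$ observations on a sphere, and all remaining observations inside it, in a way that no statistical test can detect. A stopping time decomposition of the gamma distribution makes the second moment method sharp for every $d\ge 2$ and every ratio $t/n$. To our knowledge, the likelihood formula, the shadow threshold and the fixed-rank fitting threshold are all new.

Section 2 recalls the model. Section 3 states the main results and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 gives the two consequences, and Section 6 concludes.

## 2 Preliminaries

Let $X$ be a $t\times n$ matrix with independent rows $x_i\sim N(0,I_n)$. Let $Y$ be any $t\times k$ label indicator matrix, possibly depending on $X$. We fix $d\ge2$ and $k$, and let $n\to\infty$ with $t/n\to\alpha\in(0,\infty)$. Positive constants $c,C$ depend only on $d,k,\alpha$ and may change from line to line. We write "w.h.p." for "with probability tending to one", $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

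The sample-based log normalization function is $A(\theta)=\log\big(\frac1t\sum_j e^{\theta^\top x_j}\big)$. After the constant base measure term is dropped, problem (5) of [14] has value
$$V(\beta)=\sup_{Z^\top Z=I_d,\ W}\ \sum_i\big(\theta_i^\top x_i-A(\theta_i)\big)-\frac\beta2\|W\|_F^2+G(Z). \tag{1}$$
Here $Z$ is $t\times d$, $W$ is $d\times n$, and $\theta_i^\top=Z_{i:}W$. The term $G(Z)$ is the optimal regularized log likelihood of a logistic regression of $Y$ on $Z$. Taking zero regression parameters shows that $-t\log k\le G(Z)\le0$. The objective depends only on the differences $x_j-x_i$, so centering the features has no effect.

Let $\mathcal U=\{U\in\mathbb R^{n\times d}:U^\top U=I\}$. For $U\in\mathcal U$, put $y_i=U^\top x_i$ and define the *gain* of observation $i$ by
$$g_i(U)=\sup_{\theta\in\mathbb R^d}\ \log t-\log\sum_j e^{\theta^\top(y_j-y_i)}-\frac\beta2|\theta|^2\ \in[0,\log t]. \tag{2}$$
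The product $ZW$ ranges over all matrices of rank at most $d$, and $\|ZW\|_F=\|W\|_F$. Hence
$$V(\beta)=\sup_{U\in\mathcal U}\sum_i g_i(U)+O(n). \tag{3}$$

The *depth* of $y_i$ is $\mathrm{dep}_i=\min_{|u|=1}\#\{j:u^\top(y_j-y_i)\ge0\}$. From (2),
$$g_i\le\log(t/\mathrm{dep}_i). \tag{4}$$
Let $F_d(X)$ be the largest number of vertices of $\mathrm{conv}\{y_1,\dots,y_t\}$ over $U\in\mathcal U$, or equivalently over all linear maps to $\mathbb R^d$. At $\beta=0$, a point of depth one has gain $\log t$. By (4), the supremum in (3) then equals its ceiling $t\log t$ if and only if $F_d(X)=t$.

We use three standard facts.

* **(F1)** W.h.p. $\|X\|\le C\sqrt n$. For $\varepsilon<1$, the set $\mathcal U$ has an $\varepsilon$-net in operator norm of size at most $(3/\varepsilon)^{dn}$ [23, Chapter 4].
* **(F2)** For every compact convex $K\subset\mathbb R^d$, the standard Gaussian measure of $\{y:\mathrm{dist}(y,\partial K)\le s\}$ is at most $Cs$. This follows by applying the perimeter bound of [1] to parallel bodies.
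* **(F3)** If $U,U'$ are independent and uniform on $\mathcal U$ and $n\ge 2d$, then $Q=U^\top U'$ has density $c_n\det(I-Q^\top Q)^{(n-2d-1)/2}$ on $\{\|Q\|<1\}$ [11, Chapter 7]. Integrating over $\|Q\|_F\le n^{-1/2}$ shows that $c_n=O(n^{d^2/2})$.

## 3 Sample-Based Likelihood on Pure Noise

### 3.1 Main Results

**Theorem 1** *Let $\beta=\beta_n\ge0$ tend to zero, and put $\ell=\min\{\log t,\frac{d-1}4\log\frac1\beta\}$, with $\ell=\log t$ if $\beta=0$. Then w.h.p.*
$$\big|V(\beta)-\min\{t,dn\}\,\ell\big|\le Cn\log\ell .$$

**Theorem 2** *W.h.p.*
$$\min\Big\{t,\ dn+\frac{cn}{\log n}\Big\}\le F_d(X)\le dn+\frac{Cn}{\log n}.$$

Note that $\ell\to\infty$, so the labels do not affect the leading term of the optimum. The assumption $d\ge2$ is needed: on a line, (4) gives $\sum_i g_i\le2\sum_i\log(t/i)\le2t$.

By affine invariance, Theorem 2 holds for every nondegenerate Gaussian law. Theorem 1 holds whenever the covariance eigenvalues are bounded above and away from zero. Indeed, whitening changes the penalty by bounded factors, and hence changes $\ell$ by $O(1)$.

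The proofs consist of six lemmas. We begin with the two that give the upper bounds.

### 3.2 Upper Bounds

First, we bound how much an observation can typically gain. The packing step below is the one used by Dudley [10] to approximate convex bodies.

**Lemma 1** *If $\beta\le1/4$ and $\sum_i|y_i|^2\le Cn$, then $\sum_i(g_i-\ell)_+=O(n)$.*

Proof: If $\ell=\log t$, there is nothing to prove. Otherwise let $\delta=\sqrt\beta$, so that $e^\ell=\delta^{-(d-1)/2}$. Fix $R\ge1$ and $\tau>0$, and let $T=\{i:|y_i|\le R,\ g_i>\tau\}$.

For $i\in T$, choose $\theta=s_iu_i$, with $s_i>0$ and $|u_i|=1$, at which the objective in (2) exceeds $\tau$. Let $\mathcal N_i=\{j:u_i^\top(y_j-y_i)\ge-\delta\}$, which contains $i$. Then
$$\tau<\log\frac t{|\mathcal N_i|}+s_i\delta-\frac{\beta s_i^2}2\le\log\frac t{|\mathcal N_i|}+\frac12,$$
so $|\mathcal N_i|\le b:=2te^{-\tau}$.

Join distinct $i,j\in T$ if $j\in\mathcal N_i$ or $i\in\mathcal N_j$. If $T$ is nonempty, this graph has average degree at most $2(b-1)$. By Turán's theorem it has an independent set $T'$ with $|T'|\ge|T|/(2b)$. For distinct $i,j\in T'$ we have $u_i^\top(y_i-y_j)>\delta$. Therefore $z_i=y_i+Ru_i$ is at distance exactly $R$ from $K=\mathrm{conv}\{y_j:j\in T'\}$, and
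$$|z_i-z_j|^2\ge4R\,(u_i-u_j)^\top(y_i-y_j)>8R\delta .$$

The open balls of radius $r=\sqrt{2R\delta}\le R$ around the $z_i$ are thus disjoint. They lie in $\{z:R-r<\mathrm{dist}(z,K)<R+r\}$. Since $K$ lies in a ball of radius $R$, Steiner's formula bounds the volume of this set by $CR^{d-1}r$. Hence $|T'|\le C(R/\delta)^{(d-1)/2}$, and so $|T|\le CtR^{(d-1)/2}e^{\ell-\tau}$.

At most $Cn/R^2$ points have $|y_i|>R$. Taking $\tau=\ell+s$ and $R=e^{s/d}$ gives
$$\#\{i:g_i>\ell+s\}\le Cn\,(e^{-s/2}+e^{-2s/d}).$$
Integrating over $s\ge0$ proves the lemma. ∎

Next, we bound how many observations can have a large gain.

**Lemma 2** *W.h.p., for all $U\in\mathcal U$ and all $1\le\tau\le\log t$,*
$$\#\{i:\mathrm{dep}_i\le te^{-\tau}\}\le dn+Cn/\tau .$$

Proof: By monotonicity in $\tau$, and by enlarging $C$, it suffices to treat integers $\tau$ above a large constant. Put $\varepsilon=e^{-\tau/(4d)}$. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$, and retain those meeting the ball of radius $1/\varepsilon$ about the origin. There are at most $C\varepsilon^{-2d}\le e^{3\tau/4}\le t$ retained cubes. Let $\mathcal K$ be the family of convex hulls of nonempty sets of their centers, so that $|\mathcal K|\le2^t$.

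For $K\in\mathcal K$, define the $(2/\varepsilon)$-Lipschitz function
$$\varphi_K(y)=\log\Big(1+\frac{\varepsilon}{(\varepsilon+\mathrm{dist}(y,\partial K))^2}\Big).$$
For a standard Gaussian $y$, (F2) gives
$$\mathbb E\,e^{\varphi_K(y)}\le1+\int_0^\infty\frac{2\varepsilon\cdot Cs}{(\varepsilon+s)^3}\,ds=1+C .$$
By Markov's inequality and a union bound, with probability at least $1-e^{-n}$,
$$\sum_i\varphi_K(U^\top x_i)\le dn\log(1/\varepsilon)+Cn \tag{5}$$
for all $K\in\mathcal K$ and all $U$ in the net of (F1). W.h.p. this holds for all our values of $\tau$ at once.

If $\|U-U'\|\le\varepsilon$, then $\sum_i|(U-U')^\top x_i|\le\sqrt{td}\,\|X\|\varepsilon\le Cn\varepsilon$ on the event in (F1). So (5) extends to all of $\mathcal U$. Each point within distance $\varepsilon$ of $\partial K$ contributes at least $\log\frac1{4\varepsilon}$ to (5). Hence there are at most $dn+Cn/\tau$ such points.

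Now fix $U$, and call a retained cube *heavy* if it contains more than $te^{-\tau}$ of the $y_i$. At most $te^{-\tau/4}+Cn\varepsilon^2\le Cn/\tau$ points lie outside heavy cubes. If no cube is heavy, we are done. Otherwise let $K$ be the convex hull of the heavy centers.

Suppose that $y_i$ lies in a heavy cube and $\mathrm{dist}(y_i,\partial K)>\varepsilon$. Since $\mathrm{dist}(y_i,K)\le\varepsilon/2$, the ball of radius $\varepsilon$ about $y_i$ lies in $K$. For every unit vector $u$, some heavy center $z$ therefore satisfies $u^\top(z-y_i)\ge\varepsilon$. Its entire cube lies in $\{y:u^\top(y-y_i)\ge0\}$, so $\mathrm{dep}_i>te^{-\tau}$. Thus every point counted in the lemma lies outside the heavy cubes or within $\varepsilon$ of $\partial K$. ∎

The upper bounds now follow. By (F1), w.h.p. Lemma 1 applies to every $U$. Together with (4) and Lemma 2, it gives
$$\sum_i g_i\le Cn+\int_1^\ell\min\{t,\ dn+Cn/\tau\}\,d\tau\le\min\{t,dn\}\,\ell+Cn\log\ell .$$
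By (3), this is the upper bound in Theorem 1. For Theorem 2, a small perturbation of $U$ makes the $y_i$ distinct without decreasing the number of vertices. Every vertex then has depth one, and we apply Lemma 2 with $\tau=\log t$.

## 4 An Undetectable Spherical Component

For the lower bounds, we construct data that have a good projection by design, and show that their law is close to Gaussian in total variation.

### 4.1 The Planted Model

Let $\Gamma_j$ denote a gamma variable with shape $j$ and scale one. Put $a=d/2$ and $J=\{1,\frac32,2,\dots,a\}$. Let $\gamma$ be the law of $\Gamma_a$, which is the law of $|v|^2/2$ for $v\sim N(0,I_d)$. The following decomposition selects the part of $\gamma$ that we will collapse to a point.

**Lemma 3** *For each $p\in(0,1]$ there are $\xi\in[a,a/p]$ and a decomposition $\gamma=\nu+p\pi$ with the following properties. The measure $\nu$ is nonnegative, has mass $1-p$, and is carried by $[0,\xi)$. The probability measure $\pi$ is a mixture of the laws of $\xi+b(\Gamma_j-j)$, with $j\in J$ and $0<b\le1$.*

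Proof: Let $r=\lceil a\rceil$, and let $E_1,\dots,E_r$ be independent standard exponential variables. Let $B=1$ if $a$ is an integer. Otherwise let $B$ be an independent $\mathrm{Beta}(\frac12,\frac12)$ variable, so that $BE_r\sim\Gamma_{1/2}$. With $S_0=0$, define
$$S_i=E_1+\dots+E_i,\quad w_i=a-i+1\quad(1\le i<r),\qquad S_r=S_{r-1}+BE_r,\quad w_r=B .$$
Then $S_r\sim\gamma$ and $a=w_1\ge\dots\ge w_r>0$.

Given $\xi\ge a$, let $i_*$ be the first $i$ with $S_i>\xi-w_i$, or $\infty$ if there is none. On $\{i_*\ge i\}$ we have $S_{i-1}\le\xi-w_i$, so the memoryless property applies to $E_i$. There are three cases.

* Given $i_*=i<r$, the variable $S_r$ has the law of $\xi-w_i+\Gamma_{w_i}$.
* Given $i_*=r$ and $B$, it has the law of $\xi+B(\Gamma_1-1)$.
* If $i_*=\infty$, then $S_r<\xi$.

The probability $\mathbb P(i_*<\infty)=\mathbb P(\max_i(S_i+w_i)>\xi)$ is continuous in $\xi$. It equals one at $\xi=a$ and tends to zero, so we can choose $\xi$ to make it $p$. Splitting the law of $S_r$ on this event gives the decomposition. Finally, $\pi$ has mean $\xi$, so $p\xi\le a$. ∎

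For $0\le\varepsilon\le\frac12$, put $q=\sqrt{1-\varepsilon^2}$. The *planted law* $P_{p,\varepsilon}$ of $X$ is defined by
$$x_i=qUv_i+(I-q^2UU^\top)^{1/2}\zeta_i . \tag{6}$$
Here $U$ is uniform on $\mathcal U$, and $\zeta_i\sim N(0,I_n)$. Each $v_i\in\mathbb R^d$ is rotation invariant, with $|v_i|^2/2\sim\nu+p\delta_\xi$. All these variables are independent. Thus $v_i$ lies on the sphere of radius $\sqrt{2\xi}$ with probability $p$, and strictly inside it otherwise.

**Theorem 3** *There is $c_0=c_0(d)>0$ with the following property. Suppose that either*

*(a) $\varepsilon=0$ and $m=d(n-2d-1)$, or*

*(b) $\varepsilon=n^{-10}$ and $m=\lfloor dn+c_0n/\log n\rfloor$.*

*If $p=p_n$ satisfies $\mathbb P(\mathrm{Bin}(t,p)\le m)\to1$, then the total variation distance between $P_{p,\varepsilon}$ and the standard Gaussian law of $X$ tends to zero.*

### 4.2 Second Moment Analysis

We express the second moment through Poisson mixtures. For $\rho\in[0,1)$, let $\lambda=\rho/(1-\rho)$. For finite measures $\eta,\eta'$ on $[0,\infty)$, define
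$$\hat\eta(N)=\int e^{-\lambda s}\frac{(\lambda s)^N}{N!}\,d\eta(s),\qquad H_\rho(\eta\,|\,\eta')=\sum_{N\ge0}\frac{\hat\eta(N)^2}{\hat\eta'(N)},$$
with $0/0=0$. For probability measures, $H_\rho-1$ is the $\chi^2$ divergence between the two mixtures. Put
$$R_j(\rho)=H_\rho(\delta_j\,|\,\mathrm{Law}(\Gamma_j)),\qquad R(\rho)=\max_{j\in J}R_j(\rho)\ge1 .$$

**Lemma 4** *We have $R(\rho)=1+O(\rho^2)$ as $\rho\to0$. Moreover, $\kappa(\rho)=R(\rho)\sqrt{1-\rho}$ is strictly decreasing on $[0,1)$.*

Proof: It suffices to treat each $R_j$. Write $(j)_N$ for the rising factorial. The Poisson mixture of $\Gamma_j$ has masses $(j)_N\lambda^N/(N!(1+\lambda)^{N+j})$. Hence
$$R_j=(1+\lambda)^je^{-2j\lambda}f\big(j^2\lambda(1+\lambda)\big),\qquad f(w)=\sum_{N\ge0}\frac{w^N}{N!\,(j)_N}.$$
Since $wf''+jf'=f$, the function $\psi=f'/f$ satisfies the Riccati equation $w(\psi'+\psi^2)+j\psi=1$.

Put $\omega=1+2\lambda$ and $D(\lambda)=(1+\lambda)\frac{d}{d\lambda}\log R_j$. Differentiation gives
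$$\psi\big(j^2\lambda(1+\lambda)\big)=\frac{1+D/(j\omega)}{j(1+\lambda)} .$$
As $\psi(0)=1/j$, we get $D(0)=0$, which proves the first claim. Substituting into the Riccati equation yields
$$\frac{\lambda(1+\lambda)}{j\omega^2}D'=\frac\lambda\omega-D+\frac\lambda{j\omega^2}\Big(D-D^2+\frac{2(1+\lambda)}\omega D\Big).$$
Wherever $D=\frac12$, the right side equals
$$\frac1\omega\Big[-\frac12+\frac1j\Big(\frac\lambda{4\omega}+\frac{\lambda(1+\lambda)}{\omega^2}\Big)\Big]\le\frac1\omega\Big[-\frac12+\frac18+\frac14\Big]<0 .$$
So $D$ cannot reach $\frac12$ from below, and $D<\frac12$ everywhere. Thus $R_j(1+\lambda)^{-1/2}=R_j\sqrt{1-\rho}$ is strictly decreasing. ∎

Until the end of the proof of Theorem 3, assume $\varepsilon>0$. Let $L_U(x|v)$ be the density of $N(qUv,I-q^2UU^\top)$ relative to $N(0,I)$. For a compactly supported $\eta$, let $L_U^\eta(x)$ be its integral in $v$ against the rotation invariant measure under which $|v|^2/2$ has distribution $\eta$.

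The next identity writes a pair of correlated squared norms as a mixture of Kibble's bivariate gamma laws [16]. Such mixtures are classical [13], and we derive the form we need.

**Lemma 5** *Let $Q=U^\top U'$, let $u$ be uniform on the unit sphere of $\mathbb R^d$, and put $\rho(u)=q^4|Qu|^2$. For $x\sim N(0,I_n)$,*
$$\mathbb E_x\big[L_U^\eta(x)L_{U'}^\eta(x)\big]=\mathbb E_u\,H_{\rho(u)}(\eta\,|\,\gamma).$$

Proof: Let $v=qU^\top x+\varepsilon\zeta$ and $v'=qU'^\top x+\varepsilon\zeta'$, with independent standard Gaussian $\zeta,\zeta'\in\mathbb R^d$. These are standard Gaussian vectors with cross-covariance $q^2Q$, and they are independent given $x$. The function $L_U(x|v)$ is the density of $(x,v)$ relative to the product of its marginals. Therefore $\mathbb E_x[L_U(x|v)L_{U'}(x|v')]$, viewed as a function of $v,v'$, is the corresponding density of $(v,v')$. Averaging it over directions gives the density of $(S,S')=(|v|^2/2,|v'|^2/2)$ relative to $\gamma\otimes\gamma$.

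We identify this density by its Laplace transform. Polar integration gives
$$\det(M)^{-1/2}=\mathbb E_u\,(u^\top Mu)^{-d/2}\qquad(M\succ0). \tag{7}$$
Consequently, for $\sigma,\sigma'\ge0$,
$$\begin{aligned}\mathbb E\,e^{-\sigma S-\sigma'S'}&=\det\big((1+\sigma)(1+\sigma')I-\sigma\sigma'q^4Q^\top Q\big)^{-1/2}\\&=\mathbb E_u\big((1+\sigma)(1+\sigma')-\sigma\sigma'\rho(u)\big)^{-a}.\end{aligned}$$

On the other hand, let $h_\rho(s,s')=\sum_N\hat\delta_s(N)\hat\delta_{s'}(N)/\hat\gamma(N)$. The measure with density $h_\rho$ relative to $\gamma\otimes\gamma$ has Laplace transform
$$\sum_N\frac{(a)_N}{N!}\,\frac{\lambda^N(1+\lambda)^{N+a}}{\big((1+\lambda+\sigma)(1+\lambda+\sigma')\big)^{N+a}}=\big((1+\sigma)(1+\sigma')-\sigma\sigma'\rho\big)^{-a}.$$
So the density of $(S,S')$ is $\mathbb E_uh_{\rho(u)}$. Both versions of the density are continuous, so they agree everywhere. Integrating against $\eta\otimes\eta$ proves the lemma. ∎

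We now average over the overlap $Q$. This is where the threshold $dn$ appears.

**Lemma 6** *Let $Q$ be as in (F3), and put $\bar R(Q)=\mathbb E_uR(\rho(u))$. If $c_0$ is small enough, then $\mathbb E\,\bar R(Q)^m\to1$ in case (b). For $m=m_0:=d(n-2d-1)$, the same limit holds uniformly in $\varepsilon\in(0,\frac12]$.*

Proof: By Lemma 4, $\bar R(Q)\le\exp(C_1\|Q\|^4)$ for $\|Q\|\le\frac12$, where $C_1=C_1(d)$. Fix $\delta\in(0,\frac12]$ with $2dC_1\delta^2\le\frac18$. For large $n$ we have $m\le2dn$, and the density of $Q$ is at most $c_ne^{-n\|Q\|_F^2/4}$. Using $e^s-1\le se^s$, we obtain
$$\mathbb E\big[(\bar R^m-1)\mathbf 1_{\|Q\|\le\delta}\big]\le c_n\int C_1m\|Q\|_F^4\,e^{-n\|Q\|_F^2/8}\,dQ=O(1/n).$$

Now let $\|Q\|>\delta$. In a basis of right singular vectors, $\rho(u)\ge\delta^2u_1^2/2$. By Lemma 4, $\kappa_*:=(\mathbb E_u\kappa(\delta^2u_1^2/2)^2)^{1/2}<1$. The Cauchy–Schwarz inequality, the assumption $d\ge2$, and (7) give
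$$\bar R(Q)\le\kappa_*\big(\mathbb E_u(1-|Qu|^2)^{-d/2}\big)^{1/d}=\kappa_*\det(I-Q^\top Q)^{-1/(2d)}.$$
We also have $\bar R(Q)\le(1-q^4)^{-1/2}\le1/\varepsilon$.

Apply the first bound to $m_0$ factors of $\bar R^m$, and the second to the rest. The determinant cancels the one in (F3) exactly, leaving
$$\mathbb E\big[\bar R^m\mathbf 1_{\|Q\|>\delta}\big]\le Cc_n\,\kappa_*^{m_0}\,\varepsilon^{-(m-m_0)}.$$
If $m=m_0$, this tends to zero uniformly in $\varepsilon$. In case (b) it is at most $n^{C}\kappa_*^{dn}e^{10c_0n}$, which tends to zero for small $c_0$. ∎

Proof of Theorem 3: The likelihood ratio of $P_{p,\varepsilon}$ to the Gaussian law is
$$L=\mathbb E_U\sum_{T\subseteq\{1,\dots,t\}}\ \prod_{i\in T}L_U^{p\delta_\xi}(x_i)\prod_{i\notin T}L_U^\nu(x_i).$$
Let $\tilde L\le L$ retain only the terms with $|T|\le m$. Under the Gaussian law, $\mathbb E\tilde L=\mathbb P(\mathrm{Bin}(t,p)\le m)\to1$.

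For $0<z\le1$, we have $\mathbf 1_{|T|\le m}\le z^{|T|-m}$. By Lemma 5, the contribution of a pair $(U,U')$ to $\mathbb E\tilde L^2$ is therefore at most
$$z^{-2m}\big(\mathbb E_uH_{\rho(u)}(\nu+zp\delta_\xi\,|\,\gamma)\big)^t. \tag{8}$$
Since $\gamma=\nu+p\pi$, applying Cauchy–Schwarz to each term of $H_\rho$ gives
$$H_\rho(\nu+zp\delta_\xi\,|\,\gamma)\le1-p+pz^2H_\rho(\delta_\xi\,|\,\pi).$$

We claim that $H_\rho(\delta_\xi|\pi)\le R(\rho)$. By convexity in $\pi$, it suffices to consider the law of $\xi+b(\Gamma_j-j)$. Thin a count with retention probability $b$, and add an independent Poisson variable of mean $\lambda(\xi-bj)\ge0$. This operation maps $\mathrm{Poisson}(\lambda s)$ to $\mathrm{Poisson}(\lambda(\xi+b(s-j)))$. It thus maps the two mixtures defining $R_j$ to $\hat\delta_\xi$ and $\hat\pi$. The claim follows from the data processing inequality for $\chi^2$.

So (8) is at most $z^{-2m}(1-p+pz^2\bar R(Q))^t$. We may choose $z$ separately for each pair, and $z^2=1/\bar R(Q)$ makes this bound $\bar R(Q)^m$. Lemma 6 gives $\mathbb E\tilde L^2\le1+o(1)$. Hence
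$$\mathbb E|L-1|\le(1-\mathbb E\tilde L)+\big(\mathbb E\tilde L^2-2\mathbb E\tilde L+1\big)^{1/2}\to0,$$
which proves (b).

For $m=m_0$ the estimate is uniform in $\varepsilon>0$. For fixed $n$, the law $P_{p,\varepsilon}$ converges weakly to $P_{p,0}$ as $\varepsilon\to0$. Total variation distance is lower semicontinuous under weak convergence, so (a) follows. ∎

### 4.3 Lower Bounds

We can now finish the proofs of Theorems 1 and 2. Take $\varepsilon$ and $m$ from Theorem 3(b). Put $p=1$ if $t\le m$, and $p=(m-n^{2/3})/t$ otherwise. The binomial condition holds by Chebyshev's inequality. It therefore suffices to prove both lower bounds under $P_{p,\varepsilon}$, using the planted $U$.

Since $p\ge c$, the radius $r=\sqrt{2\xi}$ lies in $[1,C]$. Let $T=\{i:|v_i|=r\}$ and $u_i=v_i/|v_i|$. The directions $u_i$ are independent, uniform, and independent of the norms. The following events hold w.h.p.

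1. $|T|\ge\min\{t,\ dn+c_0n/(2\log n)\}$, by Chebyshev's inequality.
2. $|y_i-v_i|\le n^{-9}$ for all $i$, because (6) gives $y_i=qv_i+\varepsilon U^\top\zeta_i$.
3. $|u_i-u_j|\ge n^{-3}$ for all $i\ne j$. The failure probability is at most $Ct^2n^{-3(d-1)}$.
4. $|v_j|\le r-n^{-2}$ for all $j\notin T$. Since $\nu\le\gamma$ has bounded density, the failure probability is at most $Ctn^{-2}$.

For $i\in T$ and $j\ne i$, events 3 and 4 give $u_i^\top(v_i-v_j)\ge n^{-6}/2$. By event 2, $u_i^\top(y_i-y_j)>0$. So the points $y_i$ with $i\in T$ are distinct vertices. This completes the proof of Theorem 2.

For the likelihood, let $s=e^{2\ell/(d-1)}$, so that $s\le t^2$ and $\beta s^2\le1$. For $i\in T$, put $M_i=\sum_j\exp(s\,u_i^\top(v_j-v_i))$. Condition on the norms. The function $b\mapsto\mathbb E\exp(b\,u_i^\top u_j)$ increases on $[0,\infty)$. Hence, for $j\ne i$,
$$\mathbb E\,e^{s\,u_i^\top(v_j-v_i)}\le\mathbb E\,e^{sr(u_i^\top u_j-1)}=\mathbb E\,e^{-sr|u_i-u_j|^2/2}\le Cs^{-(d-1)/2}=Ce^{-\ell}.$$
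As $e^\ell\le t$, it follows that $\mathbb EM_i\le Cte^{-\ell}$. By Markov's inequality, w.h.p. $\sum_{i\in T}M_ie^\ell/t\le n\log\ell$.

Choosing $\theta=su_i$ in (2) and using event 2, we get for $i\in T$
$$g_i\ge\log t-\log M_i-2sn^{-9}-\tfrac12\ge\ell-M_ie^\ell/t-1 .$$
The remaining gains are nonnegative, so $\sum_ig_i\ge\min\{t,dn\}\,\ell-Cn\log\ell$. With (3), this completes the proof of Theorem 1. ∎

## 5 Consequences

### 5.1 The Convex Relaxation

For $\beta>0$, the relaxation (20) of [14], with its additive constant restored, is
$$\begin{aligned}V_{\rm rel}=\min_{\Theta^x,\Theta^y}\ \max_{0\preceq M\preceq I,\ \mathrm{tr}M=d}\ &\sum_{i,j}\Theta^x_{ij}\log(t\Theta^x_{ij})+\frac1{2\beta}\mathrm{tr}\big((I-\Theta^x)XX^\top(I-\Theta^x)^\top M\big)\\+&\sum_{i,j}\Theta^y_{ij}\log\Theta^y_{ij}+\frac1{2\beta}\mathrm{tr}\big((Y-\Theta^y)(Y-\Theta^y)^\top(M+\mathbf 1\mathbf 1^\top)\big),\end{aligned}$$
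where $\Theta^x$ and $\Theta^y$ are row stochastic. Theorem 1 of [14] states that $V_{\rm rel}\ge V(\beta)$. It gives equality if, at a minimizer, the $d$th and $(d+1)$th largest eigenvalues of the matrix multiplying $M$ are different.

**Proposition 1** *Let $0<\beta\to0$. W.h.p. $V_{\rm rel}\ge t\min\{\log t,\beta^{-1/2}\}-Cn$. Suppose also that $\alpha>d$, or that $\beta\ge t^{-b}$ for a fixed $b<4/(d-1)$. Then w.h.p. $V_{\rm rel}/V(\beta)$ exceeds a constant greater than one, and the eigengap condition fails at every minimizer.*

Proof: Take $M=(d/t)I$. The label terms are at least $-t\log k$. Let $w$ be row $i$ of $\Theta^x$, and put $\bar x=\sum_jw_jx_j$. For every $\theta$, two applications of Fenchel's inequality give
$$\sum_jw_j\log(tw_j)+\frac d{2\beta t}|x_i-\bar x|^2\ge\theta^\top x_i-A(\theta)-\frac{\beta t}{2d}|\theta|^2 .$$
Let $s=\min\{\log t,\beta^{-1/2}\}$ and $\theta=sx_i/|x_i|^2$. W.h.p. $|x_i|^2\ge n/2$ and $|x_i^\top x_j|\le n^{2/3}$ for all $i\ne j$. Then $A(\theta)\le\log((e^s+2t)/t)\le\log3$, so the right side is at least $s-C$. Summing over $i$ proves the first claim.

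Since $\ell=o(\beta^{-1/2})$, we have $s\ge\ell$ for large $n$. If $\beta\ge t^{-b}$, we also have $s\ge4\ell/(b(d-1))$. In either case, comparison with our Theorem 1 proves the second claim. ∎

For example, take $\beta=(\log t)^{-2}$. For every $\alpha$, the relaxation reports at least $(1-o(1))\,t\log t$, whereas the true optimum is $O(t\log\log t)$.

### 5.2 Ellipsoid Fitting at Fixed Rank

**Proposition 2** *If $t\le dn-d(2d+1)$, then w.h.p. there is an orthogonal projector $\Pi$ of rank $d$ with $x_i^\top\Pi x_i=d$ for all $i$. If $t>dn-d(d-1)/2$, then almost surely no positive semidefinite matrix of rank at most $d$ satisfies these equations.*

Proof: For $p=1$, Lemma 3 gives $\xi=d/2$. Under $P_{1,0}$, the projector $\Pi=UU^\top$ therefore satisfies all the equations. Theorem 3(a) transfers its existence to Gaussian data.

For the converse, the positive semidefinite matrices of rank at most $d$ form a semialgebraic set of dimension $dn-d(d-1)/2$. Condition on the directions $x_i/|x_i|$. A solution forces the vector $(d/|x_i|^2)_{i\le t}$ to lie in a fixed linear image of this set. The image has measure zero in $\mathbb R^t$, while the vector has a density. ∎

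## 6 Conclusions

We have shown that weakly regularized sample-based exponential family PCA memorizes about $\min\{t,dn\}$ observations of pure noise, and we have found the likelihood it gains from each. The same count governs the largest shadow of a Gaussian polytope and ellipsoid fitting at fixed rank. Above this capacity, the convex relaxation is not tight. Our results concern the linear kernel, fixed $d$ and vanishing $\beta$. They do not give the limit of $V(\beta)/n$ at fixed $\beta$, or the constant in the $n/\log n$ term. The lower bounds are existence results, and we leave open whether such projections can be found in polynomial time.
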